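# Training a Sigmoidal Network with Fixed Accuracy can be Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give elementary analytic sigmoids, arbitrarily close to the standard one, with which the 3-node architecture can store every consistent pattern set. If an accuracy $\epsilon$ and a bound $B$ on the output weights are prescribed, the loading problem for these activations becomes undecidable for a dense set of ratios $\epsilon/B$ in $]0,1/4[$. Any given computable ratio in this interval can be reached by a small change of the activation. The bound $1/4$ is sharp: from there on, the problem is in NP for every smooth, symmetric, strictly increasing sigmoid.

## 1. Introduction

A trained classifier should keep its outputs away from the decision threshold, and should do so without huge output weights. These two demands seem to make the fine structure of the activation irrelevant, in particular its behavior deep in saturation. We will see that they do not.

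Blum and Rivest have proved that loading a 3-node threshold network is NP-complete [2], and DasGupta et al. have done the same for semilinear nodes [4]. Hammer has obtained NP-hardness for $\mathrm{sgd}(x)=1/(1+\mathrm e^{-x})$ with accuracy $\epsilon<0.5$ and output weight bound $B\ge2$. For $\epsilon<0.33$ her result extends to all activations sufficiently close to sgd [5]. She leaves two points open which concern us here. Membership in NP is unclear, since no bound on the first-layer weights is at hand. And there are activations for which unrestricted loading is trivial [4, 10], where it is unclear what the two restrictions change.

Several bounds beyond NP-hardness are known in other settings. Training ReLU networks of varying width is $\exists\mathbb R$-complete [1]. Undecidability has been shown by Wiklicky for recurrent networks [11], and by Hankala et al. for networks with sine and identity nodes whose architecture is part of the input [6]. The non-computability results in [3] concern real data given by approximations. For sgd, loading is decidable under Schanuel's conjecture [7].

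Here we keep the 3-node architecture, rational patterns, and Hammer's restrictions. For an explicit family of activations which approaches sgd uniformly we obtain the following picture.

| Requirement | Loading problem |
|---|---|
| none | trivial |
| $0<\epsilon/B<1/4$ | undecidable for a dense set of computable ratios, decidable for another dense set |
| $1/4\le\epsilon/B<1/2$ | NP-complete |
| $1/2\le\epsilon/B$ | polynomial |

In each undecidable case the input dimension and the number of patterns can be fixed, and the first-layer weights have no computable bound. So for the class of activations treated in [5], the lower bound can rise from NP-hardness to undecidability.

Three ideas are borrowed. Hiding an oscillation in a sigmoid is due to Sontag [10], coding integers by oscillations goes back to Richardson [9], and recovering multiplication from differences of squares is an idea of Büchi. The new step is to read exponentially small values of the activation through a classification gap of constant size.

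## 2. The loading problem

By a **sigmoid** we mean a $C^2$ function $\sigma:\mathbb R\to\,]0,1[$ with $\sigma'>0$, $\sigma(-x)=1-\sigma(x)$, and $\sigma(x)\to1$ for $x\to\infty$. The **3-node architecture** computes
$$f=\alpha\,\sigma(u)+\beta\,\sigma(v)+\gamma,\qquad u(\mathbf x)=a_0+a(\mathbf x),\quad v(\mathbf x)=b_0+b(\mathbf x),$$
where $a$ and $b$ are real linear forms on $\mathbb R^n$. A **pattern set** is a finite list of points in $\mathbb Q^n$, each labelled positive or negative. It is consistent if no point has both labels.

The **unrestricted loading problem** asks whether there are weights such that $f\ge0$ holds exactly for the positive patterns. **Loading with accuracy $\epsilon$ and weight restriction $B$** requires $f>\epsilon$ on the positive patterns, $f<-\epsilon$ on the negative ones, and $|\alpha|,|\beta|<B$. The function $\sigma$ and the positive numbers $\epsilon$, $B$ are fixed.

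Call $g=2\epsilon/B$ the **gap**. We divide $f$ by $B$ and remove negative output weights by the symmetry of $\sigma$. The restricted problem then asks for $u$, $v$, a number $t$, and $\alpha,\beta\in[0,1[$ such that $F=\alpha\sigma(u)+\beta\sigma(v)$ satisfies
$$F<t\ \text{ on the negative patterns},\qquad F>t+g\ \text{ on the positive patterns}.\tag1$$

Put
$$\psi(z)=z+\frac{\sin\pi z}{100},\qquad \Lambda(y)=\psi(\sqrt y),\qquad T(y)=\sigma(-y).$$
Note that $0.96\le\psi'\le1.04$. A sigmoid is **rippled** if $T(y)=\delta\,2^{-\Lambda(y)}(1+O(1/y))$ for $y\to\infty$ and some $\delta>0$. Our example is, for rational $\delta\in\,]0,1]$,
$$\sigma_\delta(x)=(1-\delta)\,\mathrm{sgd}(x)+\frac{\delta}{1+2^{-\psi(\rho(x))}},\qquad \rho(x)=\frac{x}{(1+x^2)^{1/4}} .$$
This is an analytic sigmoid with $|\sigma_\delta-\mathrm{sgd}|<\delta$. It is rippled because $\rho(y)=\sqrt y+O(y^{-3/2})$.

Like sgd, the function $\sigma_\delta$ is concave for $x>0$. Indeed, $\rho$ is concave there, and $\mathrm{sgd}(\psi\ln2)$ is concave wherever $\psi''<\ln2\cdot\psi'^2\tanh(\psi\ln2/2)$. On $]0,1]$ the left side is at most $0$. Beyond $1$ it is below $0.1$, while the right side exceeds $0.2$.

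**Proposition 1** *With a rippled sigmoid, every consistent pattern set can be loaded in the unrestricted sense.*

**Proof:** Take an affine function $\phi$ which maps the distinct patterns $\mathbf x_i$ to distinct values in $]1,1.001[$. The analytic functions $\theta\mapsto\sqrt{\phi(\mathbf x_i)+\theta}$ have different branch points, so they are linearly independent. Each nontrivial rational relation between them therefore holds only for isolated $\theta$. After a small shift of $\phi$, the numbers $\omega_i=\sqrt{\phi(\mathbf x_i)}$ are linearly independent over $\mathbb Q$.

By Kronecker's theorem there are arbitrarily large real $\mu$ with $\sin\pi\mu\omega_i<-1/2$ for all positive patterns and $\sin\pi\mu\omega_i>1/2$ for all negative ones. Take
$$f=\sigma(-\mu^2\phi)-2\,\sigma(-(\mu+1)^2\phi).$$
At $\mathbf x_i$, the binary logarithm of the quotient of the two terms is $\psi(\mu\omega_i+\omega_i)-\psi(\mu\omega_i)-1+o(1)$. For large $\mu$ this is within $0.001$ of $-\sin(\pi\mu\omega_i)/50$, so it has the required sign. □

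## 3. A geometric view

Let $\sigma$ be any sigmoid, and consider pattern sets in which both labels occur. What (1) can express depends on the gap.

**Case 1: $g\ge1$.** Nothing can be loaded if $g\ge2$. Otherwise, since $\beta\sigma(v)$ varies by less than $1$, the function $u$ must separate the patterns linearly. Conversely, two steep copies of a separating function attain any gap below $2$.

**Case 2: $1/2\le g<1$.** Steep nodes load every set whose positive part is cut out by a union or an intersection of two half-spaces, possibly degenerate. No other sets can be loaded:

- If $t\le g$, a pattern is positive exactly if $\alpha\sigma(u)>t$ or $\beta\sigma(v)>t$.
- If $t\ge\alpha+\beta-2g$, it is positive exactly if $\alpha\sigma(u)>t+g-\beta$ and $\beta\sigma(v)>t+g-\alpha$.
- Otherwise $t<\alpha+\beta-1<\min(\alpha,\beta)$ and $t+g>1$. Now $u+v\ge0$ implies $F\ge\min(\alpha,\beta)$, and $u+v\le0$ implies $F<1$. So a pattern is positive exactly if $u+v>0$.

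These are the sets which a 3-node threshold network can load. Recognizing them is NP-hard [2], and it is in NP by linear programming. We have shown:

**Proposition 2** *For every sigmoid, loading with varying input dimension is NP-complete if $1/4\le\epsilon/B<1/2$, and polynomial if $\epsilon/B\ge1/2$.*

**Case 3: $g<1/2$.** Even here, undecidability requires a special gap.

**Proposition 3** *For every computable sigmoid, the loadable pattern sets are recursively enumerable whenever $g$ is computable, and decidable for a dense set of computable $g$.*

**Proof:** For a pattern set $P$, let $g^*(P)$ be the supremum, over all $F$, of the least value on a positive pattern minus the largest value on a negative one. Then $P$ is loadable exactly if $g<g^*(P)$.

Replace $\sigma$ by a rational step function with finitely many steps and uniform error $\eta$. This changes $g^*(P)$ by at most $4\eta$. The new supremum can be computed: enumerate the assignments of the values $u(\mathbf x)$, $v(\mathbf x)$ to the steps, test each by linear programming, and optimize $\alpha$, $\beta$. So $g^*(P)$ is computable uniformly in $P$, which gives the first claim. By diagonalization every interval contains a computable $g$ different from all $g^*(P)$. For such a $g$ the comparison always terminates. □

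We now describe the special gaps. For $r>1$ let
$$G(r)=\max_x\,\bigl(\sigma(rx)-\sigma(x)\bigr).$$
The function $G$ is continuous with values in $]0,1/2[$. It tends to $0$ for $r\to1$ and to $1/2$ for $r\to\infty$. We call $g$ **critical** if $g=G(r)$ for a rational $r$. The critical gaps are dense in $]0,1/2[$, and they are computable if $\sigma$ is.

Let $g=G(r)$ be attained at $\lambda>0$. Symmetry and maximality give
$$|\sigma(rx)-\sigma(x)|\le g\quad\text{for all }x,\qquad\qquad r\,\sigma'(r\lambda)=\sigma'(\lambda).\tag2$$
Thus scaling $u$ by $r$ never bridges more than the gap, and near $\lambda$ it bridges the gap to first order.

The **model network** has $\alpha=1$, $\beta=\sigma(\lambda)+\sigma(r\lambda)-1\in\,]0,1[$, and $t=\sigma(\lambda)$. In the $(u,v)$-plane, the boundary of its negative region has the asymptotes $u=-r\lambda$ and $u=\lambda$. The boundary of its positive region has the asymptotes $u=-\lambda$ and $u=r\lambda$. More precisely:

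- (M1) A point is positive if $u\ge r\lambda$, and negative if $u\le-r\lambda$.
- (M2) For fixed $u>-\lambda$ it is positive if $v$ is large enough. For fixed $u<\lambda$ it is negative if $-v$ is large enough.

This corresponds to the S-shaped configuration which has to be excluded in [5]. We will enforce it.

Finally, we look at the tail of a rippled sigmoid. Since $\Lambda'(y)\ge0.48/\sqrt y$, a shift by $1$ absorbs any relative error $O(1/y)$. That is, for large $y$,
$$\delta\,2^{-\Lambda(y+1)}<T(y)\,(1+O(1/y))<\delta\,2^{-\Lambda(y-1)}.\tag3$$
For an integer $m$ and large $y$, define $S_m(y)$ by $\Lambda(S_m(y))=\Lambda(y)+m$. Then $S_m(y)=(\sqrt y+m)^2$ if $m$ is even or $y$ is the square of an integer. For fixed $m$ and large $y$ we have $S_m'(y)=\Lambda'(y)/\Lambda'(S_m(y))\le2$. The ripple singles out the squares:

**Lemma 4** *If $y\ge4$ and $|S_1(y)-2y+S_{-1}(y)|\le E$, then $y$ is within $40(E+3)$ of the square of an integer.*

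**Proof:** Write $y=z^2$ and $S_{\pm1}(y)=(z\pm h_\pm)^2$, where $h_\pm\in[0.96,1.05]$. The second difference equals $2z(h_+-h_-)+h_+^2+h_-^2$, so $2z|h_+-h_-|\le E+3$. From $\psi(z+h_+)=2\psi(z)-\psi(z-h_-)$ we get
$$\psi(z+h_+)-\psi(z+h_-)=\tfrac1{50}\sin(\pi z)\,(1-\cos\pi h_-).$$
Since $1-\cos\pi h_->1.9$, it follows that $|\sin\pi z|\le50|h_+-h_-|$. The integer $j$ nearest to $z$ therefore satisfies $|z-j|\le25|h_+-h_-|$. Hence $|y-j^2|\le3z|z-j|\le40(E+3)$. □

## 4. Main theorem

**Theorem 5** *Let $\sigma$ be a rippled sigmoid and let $2\epsilon/B$ be a critical gap. Then every recursively enumerable set is many-one reducible to the loading problem with accuracy $\epsilon$ and weight restriction $B$ for the 3-node architecture. Each such reduction needs only one input dimension and one number of patterns.*

We first translate certain inequalities into patterns, and then Diophantine equations into these inequalities. A **system** is a finite list of conditions on a vector $\mathbf y=(y_i)$ of real unknowns. There are two types:

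- (L) $\ell(\mathbf y)\ge0$, where $\ell$ is a rational linear form with coefficient sum $0$.
- (T) $\Lambda(\ell'(\mathbf y))\ge\Lambda(\ell(\mathbf y))+m$, where $m\in\mathbb Z$ and $\ell,\ell'$ are rational linear forms with coefficient sum $1$.

The values of the forms occurring in (T) are called **depths**.

**Lemma 6** *Under the assumptions of Theorem 5 there is an integer $D\ge3$ with the following property. For every $Y$ there is a computable map from systems to pattern sets such that:*

*(a) The pattern set is loadable if there are vectors $\mathbf y$, with arbitrarily large least depth, which satisfy the conditions in the **strong form** $\ell(\mathbf y)\ge1$ and $\Lambda(\ell'(\mathbf y)-D)\ge\Lambda(\ell(\mathbf y)+D)+m$.*

*(b) If the pattern set is loadable, some $\mathbf y$ with all depths at least $Y$ satisfies the conditions in the **weak form** $\ell(\mathbf y)\ge0$ and $\Lambda(\ell'(\mathbf y)+1)\ge\Lambda(\ell(\mathbf y)-1)+m$.*

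*The dimension and the number of patterns depend only on the numbers of unknowns and of conditions of each type.*

**Proof:** Let $g=G(r)$ with $r$ rational. We fix the following constants, none of which depends on $Y$:

- $U=\sigma^{-1}(1-g/2)$, and $c>0$ with $\sigma(x+2c)-\sigma(x)\le g$ for all $x$;
- integers $s\ge\max(10r,\,1+2U/c)$ and $M\ge\max(3r,\,(s+1)U/c)$;
- $V>0$ such that $(-\lambda/2,V)$ is positive and $(\lambda/2,-V)$ is negative for the model network;
- an integer $D\ge\max(3,\,2MV+1)$.

We may assume that $Y$ is large in terms of $\sigma$ and $r$. Let $H$ be an integer with $(H-1)c\ge Y+U$.

**Reduction:** Each vector called *new* is a unit vector in a coordinate of its own. Take a new vector $\mathbf k$, the positive patterns $-\mathbf k$ and $s\mathbf k$, and the negative patterns $-s\mathbf k$ and $\mathbf k$.

To **test** a vector $\mathbf d$ means to take a new vector $\mathbf e$ and to add the negative patterns $\mathbf d-s\mathbf k$ and $\mathbf e$ and the positive pattern $\mathbf e+\mathbf d/M$.

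For each unknown $y_i$ take a new vector $\mathbf z_i$. For a form $\ell=\sum\ell_iy_i$ write $\mathbf z_\ell=\sum\ell_i\mathbf z_i$. For each condition (L), test $-D\mathbf z_\ell$.

For each condition (T), put $\kappa=2^m$. Add new vectors $\mathbf p,\mathbf p_0,\mathbf p_1$ as positive patterns and new vectors $\mathbf q,\mathbf q_0$ as negative patterns. Add also the negative pattern $\mathbf q_1$ defined by
$$(1+\kappa)(r\mathbf p_1-\mathbf q_1)=r(\kappa\mathbf q+\mathbf q_0)-(\mathbf p+\kappa\mathbf p_0).\tag4$$
Both sides have the same coefficient sum, so the affine functions $u$ and $v$ respect (4). Finally, test the six vectors
$$\mathbf z_\ell-\mathbf p,\quad \mathbf q-\mathbf z_{\ell'},\quad 2\mathbf z_{\ell'}+\mathbf k-\mathbf p_0,\quad \mathbf q_1-\mathbf p_1,\quad \mathbf k-\mathbf z_\ell/H,\quad \mathbf k-\mathbf z_{\ell'}/H.\tag5$$
When dealing with one condition (T), we write $y=\ell(\mathbf y)$ and $y'=\ell'(\mathbf y)$.

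**From strong solutions to weights:** We use the model network with $a_0=b_0=0$. As (1) consists of finitely many strict inequalities, $\alpha=1$ can be lowered slightly at the end. The values of $(u,v)$ on the new vectors can be chosen freely. Send $\mathbf k$ to $(\lambda/2,-V)$ and $\mathbf z_i$ to $(0,-y_i)$. The first four patterns are then correct by (M1) and the choice of $V$.

The test of $\mathbf d$ can be passed whenever
$$|a(\mathbf d)|\le3r\lambda\quad\text{and}\quad b(\mathbf d)\ge2MV.\tag6$$
Indeed, $u(\mathbf d-s\mathbf k)\le-2r\lambda$, so this pattern is correct by (M1). Sending $\mathbf e$ to $-(a(\mathbf d),b(\mathbf d))/(2M)$ makes the other two correct. This settles the conditions (L).

Consider a condition (T). Put $v(\mathbf p)=-(y+D-1)$ and $v(\mathbf q)=-(y'-D+1)$. Write $\tau=\sigma(v(\mathbf p))$, $\tau'=\sigma(v(\mathbf q))$, and $\beta'=\beta/\sigma'(\lambda)$. By the second part of (2), the patterns $\mathbf p$ and $\mathbf q$ are correct exactly if
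$$u(\mathbf p)>\sigma^{-1}(\sigma(r\lambda)-\beta\tau)=r\lambda-r\beta'\tau\,(1+O(\tau)),$$
$$u(\mathbf q)<\sigma^{-1}(\sigma(\lambda)-\beta\tau')=\lambda-\beta'\tau'\,(1+O(\tau')).$$
Insert these two boundary values into (4), together with $u(\mathbf p_0)=r\lambda$, $u(\mathbf q_0)=\lambda$, and $u(\mathbf p_1)=-\lambda$. This gives
$$u(\mathbf q_1)=-r\lambda-\frac{r\beta'}{1+\kappa}\Bigl[\tau\,(1+O(\tau))-\kappa\tau'\,(1+O(\tau'))\Bigr].$$
For large depths the bracket is small. By (3) it exceeds $\delta2^{-\Lambda(y+D)}-\kappa\delta2^{-\Lambda(y'-D)}$, which is nonnegative by the strong form of (T). So we can raise $u(\mathbf p)$, $u(\mathbf p_1)$ and lower $u(\mathbf q)$, $u(\mathbf q_0)$ slightly while keeping $u(\mathbf q_1)<-r\lambda$. Now $\mathbf p$ and $\mathbf q$ are correct, and so are $\mathbf p_0$ and $\mathbf q_1$ by (M1).

Next choose $-v(\mathbf p_0)$ and $-v(\mathbf q_0)$ large, and after that $v(\mathbf p_1)$ large. Then $\mathbf q_0$ and $\mathbf p_1$ are correct by (M2).

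It remains to check (6) for the vectors in (5). Their $a$-values are close to $-r\lambda$, $\lambda$, $\lambda/2-r\lambda$, $-(r-1)\lambda$, $\lambda/2$, $\lambda/2$. The first two $b$-values equal $D-1$. The third is large by the choice of $v(\mathbf p_0)$. The fourth is $(r-1)v(\mathbf p_1)$ plus a number fixed earlier. The last two grow with the depths. This proves (a).

**From weights to a weak solution:** Suppose that (1) holds. Along the line $\mathbb R\mathbf k$ the labels alternate, so the two summands of $F$ are strictly monotone in opposite directions. Name the hidden nodes so that $a(\mathbf k)>0>b(\mathbf k)$. Comparing neighboring patterns shows that each of
$$\alpha\bigl[\sigma(u(-\mathbf k))-\sigma(u(-s\mathbf k))\bigr],\quad \alpha\bigl[\sigma(u(s\mathbf k))-\sigma(u(\mathbf k))\bigr],\quad \beta\bigl[\sigma(v(-\mathbf k))-\sigma(v(\mathbf k))\bigr]$$
exceeds $g$.

The first two terms give $\alpha>g$ and $g<\sigma(u(-\mathbf k))<\sigma(u(\mathbf k))<1-g$. Hence $a(\mathbf k)<U$ and $u(-s\mathbf k)>-sU$. The third gives $v(-\mathbf k)>-U$, $v(\mathbf k)<U$, and $b(\mathbf k)<-c$. Hence $v(s\mathbf k)<-U$ and $v(H\mathbf k)<-Y$. From $t>F(\mathbf k)>\alpha g$ and $t+g<F(s\mathbf k)<\alpha+g/2$ we obtain
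$$g<t/\alpha<1-g/2.\tag7$$

By (7), every negative pattern has $u<U$. A tested vector therefore satisfies $a(\mathbf d)<(s+1)U\le Mc$. So the first summand of $F$ rises by at most $g$ from $\mathbf e$ to $\mathbf e+\mathbf d/M$, and the second must rise as well. Consequently, *every tested vector has $b(\mathbf d)>0$.*

Put $y_i=-v(\mathbf z_i)$. The conditions (L) follow at once. For a condition (T), the tests (5) give
$$v(\mathbf p)<-y,\quad v(\mathbf q)>-y',\quad v(\mathbf p_0)<-(2y'-U),\quad v(\mathbf q_1)>v(\mathbf p_1),\quad y,y'>Y.$$
Since $\mathbf p_1$ is positive and $\mathbf q_1$ is negative, the fourth inequality and (2) imply
$$\sigma(u(\mathbf q_1))<\sigma(u(\mathbf p_1))-g\le\sigma(r\,u(\mathbf p_1)).$$
So $u(\mathbf q_1)<r\,u(\mathbf p_1)$, and (4) yields
$$u(\mathbf p)/r+\kappa\,u(\mathbf p_0)/r<\kappa\,u(\mathbf q)+u(\mathbf q_0).\tag8$$

Define $K(\tau)=\sigma^{-1}((t-\beta\tau)/\alpha)$ for $0\le\tau\le g^2/2$. By (7) the argument of $\sigma^{-1}$ stays in $[g/2,1-g/2]$. Thus $K'(\tau)=K'(0)(1+O(\tau))$ with $K'(0)<0$, and the implied constant depends only on $\sigma$ and $g$.

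For the negative patterns, (1) gives $u(\mathbf q)<K(T(y'))$ and $u(\mathbf q_0)<K(0)$. At a positive pattern, (1) and (2) give $\alpha\sigma(u/r)+\beta\sigma(v)>t$, an inequality from which the gap has disappeared. Hence $u(\mathbf p)/r>K(T(y))$ and $u(\mathbf p_0)/r>K(T(2y'-U))$. Substituting in (8), we get
$$K(0)-K(T(y))>\kappa\,\bigl[K(T(2y'-U))-K(T(y'))\bigr].$$
Now $T(y)=O(1/y)$, and both $T(y')$ and $T(2y'-U)/T(y')$ are $O(1/y')$. Division by $|K'(0)|$ gives
$$T(y)\,(1+O(1/y))>2^m\,T(y')\,(1+O(1/y')),$$
with implied constants independent of the system and of $Y$. By (3), the weak form of (T) follows. □

**Proof of Theorem 5:** Let $A\subset\mathbb N$ be recursively enumerable. By the theorem of Davis, Putnam, Robinson, and Matiyasevich [8], there is an integer polynomial $Q$ such that $\nu\in A$ exactly if $Q(\nu,\xi_1,\xi_2,\ldots)$ has an integer zero. With additional variables, this becomes a list of equations of the forms $\xi=m$ with $m$ constant, $\xi+\zeta=\omega$, and $\xi\zeta=\omega$. Only one of the constants depends on $\nu$.

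Take $D$ from Lemma 6 and a positive even $N$ with $2N^2\ge7D+1$. Put
$$W=2N^2+7,\qquad C=40(7W+3),\qquad J=7C.$$
Choose $Y$ so large that $\sqrt{Y-1}\ge5C$ and that $S_{\pm1}$, $S_{\pm N}$ are defined and $2$-Lipschitz on $[Y-1,\infty[$.

Replace each equation $\xi\zeta=\omega$ by $\xi'\zeta=\omega'$, where $\xi'=J\xi$ and $\omega'=J\omega$ are produced by additions. Once all additions hold, any error in a product equation is then a multiple of $J$. Finally, for each product equation of the new list, add a variable $\chi$ and an addition which makes $\chi$ the sum of the two factors.

**The system:** Let $w$ denote the difference of two unknowns reserved for this purpose, and require $w\ge0$. A **link** $y\xrightarrow{m}y'$ between two unknowns is the pair of conditions
$$\Lambda(y'+w)\ge\Lambda(y-w)+m,\qquad \Lambda(y+w)\ge\Lambda(y'-w)-m.$$
To bound $w$, take unknowns $\bar y,\bar y^+,\bar y^-$ with
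$$\bar y\xrightarrow{\pm N}\bar y^\pm,\qquad \bar y^+-2\bar y+\bar y^-\ge7w.\tag9$$
A **mark** is an unknown $y$ accompanied by two further unknowns $y^\pm$ with
$$y\xrightarrow{\pm1}y^\pm,\qquad |y^+-2y+y^-|\le w.\tag{10}$$
Take a mark $y_0$, and a mark $y_\xi$ for each integer variable $\xi$. For each of these marks $y$ take another mark $y^*$ with $y\xrightarrow{J}y^*$. Write $\Delta_\xi=(y_\xi^*-y_\xi)-(y_0^*-y_0)$. The equations are translated as follows:

- $\xi=m$ becomes $y_0\xrightarrow{m}y_\xi$;
- $\xi+\zeta=\omega$ becomes $|\Delta_\xi+\Delta_\zeta-\Delta_\omega|\le w$;
- $\xi\zeta=\omega$, with $\chi=\xi+\zeta$, becomes $|J(y_\chi-y_\xi-y_\zeta+y_0)-\Delta_\omega|\le w$.

All conditions have type (L) or (T). Lemma 6 turns them into a pattern set which is computable from $\nu$. Its dimension and its number of patterns do not depend on $\nu$.

**Suppose that $\nu\in A$.** Take an integer solution and a large integer $j$. Put $w=D$, $\bar y=y_0=j^2$, and $y_\xi=(j+\xi)^2$. Choose the other unknowns so that $y'=S_m(y)$ for each link. Then all links hold in the strong form. The second differences in (9) and (10) equal $2N^2$ and $2$. Further, $\Delta_\xi=2J\xi$ and $y_\chi-y_\xi-y_\zeta+y_0=2\xi\zeta$. So the conditions (L) hold in the strong form, too. Since $j$ can be arbitrarily large, the pattern set is loadable.

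**Suppose that the pattern set is loadable.** Take a weak solution. For a link, the weak form says that the intervals $\Lambda([y-w-1,\,y+w+1])+m$ and $\Lambda([y'-w-1,\,y'+w+1])$ intersect. So there are $\hat y,\hat y'\ge Y-1$ with
$$|\hat y-y|\le w+1,\qquad|\hat y'-y'|\le w+1,\qquad\Lambda(\hat y')=\Lambda(\hat y)+m.\tag{11}$$
For $m\in\{\pm1,\pm N\}$ this gives $|y'-S_m(y)|\le3(w+1)$.

Since $N$ is even, $S_N(\bar y)-2\bar y+S_{-N}(\bar y)=2N^2$. Thus (9) implies $7w\le2N^2+6(w+1)$, that is, $w+1\le W$. By (10), each mark satisfies the assumption of Lemma 4 with $E=7W$. So it lies within $C$ of $j^2$ for some integer $j\ge0$, which we call its index.

Consider a link $y\xrightarrow{m}y'$ between marks with indices $j$ and $j'$. In (11) we have $|\hat y-j^2|\le2C$, hence
$$|\Lambda(\hat y)-j|\le1.04\cdot2C/\sqrt{Y-1}<1/2.$$
The same holds for $\hat y'$ and $j'$. Therefore $j'=j+m$, whatever the size of $m$.

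Give each variable $\xi$ the index of $y_\xi$ minus the index of $y_0$ as its value. The equations $\xi=m$ hold, and $|\Delta_\xi-2J\xi|\le4C$. For an addition we get
$$2J\,|\xi+\zeta-\omega|\le12C+w<2J,$$
so all additions hold. For a product we then get
$$2J\,|\xi\zeta-\omega|\le4JC+4C+w<2J^2.$$
The error is smaller than $J$ and a multiple of $J$, so it vanishes. Hence $\nu\in A$. □

The proof also shows that the first-layer weights have no computable bound. If they are at most $R$ in absolute value, then every unknown $-b_0-b(\mathbf z_i)$ is at most $2R$, and the Diophantine equation has a solution bounded by $\sqrt{2R+C}$. An $R$ computable from the pattern set would thus decide $A$.

Propositions 1 and 3 and Theorem 5 together give:

**Corollary 7** *For $\sigma_\delta$ the unrestricted loading problem is trivial. The restricted problem is complete for the recursively enumerable sets for a dense set of computable ratios $\epsilon/B\in\,]0,1/4[$, and it is decidable for another dense set of computable ratios.*

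We can also fix the ratio first. This covers all computable values of the parameters $\epsilon<0.5$ and $B\ge2$ of [5].

**Corollary 8** *Let $\epsilon/B\in\,]0,1/4[$ be computable and let $\eta>0$. There is a computable analytic sigmoid $\sigma$, concave for $x>0$ and with $|\sigma-\mathrm{sgd}|<\eta$, for which unrestricted loading is trivial and loading with accuracy $\epsilon$ and weight restriction $B$ is undecidable.*

**Proof:** Take positive rationals $\delta\le1$ and $\theta_0<g$ with $\delta+\theta_0<\eta$. Take a rational $r$ such that $g<G(r)<g/(1-\theta_0)$ holds for $\sigma_\delta$. For $0\le\theta\le\theta_0$ and a positive integer $h$, the function
$$(1-\theta)\,\sigma_\delta(x)+\theta\,\mathrm{sgd}(hx)$$
is a rippled analytic sigmoid, concave for $x>0$ and within $\eta$ of sgd. Let $\Gamma(\theta)$ be its value of $G(r)$. Then $\Gamma(0)>g$.

For $h\to\infty$, the difference $\sigma_\delta(rx)-\sigma_\delta(x)$ tends to $0$ uniformly on $[0,h^{-1/2}]$, and $\mathrm{sgd}(hrx)-\mathrm{sgd}(hx)$ does so on $[h^{-1/2},\infty[$. Hence $\Gamma(\theta_0)\le\max((1-\theta_0)G(r),\theta_0)+o(1)$, which is below $g$ for large $h$. Fix such an $h$.

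The function $\Gamma$ is continuous and computable. As a maximum of affine functions, it is convex. So it takes the value $g$ at exactly one $\theta\in\,]0,\theta_0[$, and this $\theta$ is computable. For the corresponding sigmoid the gap $g$ is critical, and Proposition 1 and Theorem 5 apply. □

## 5. Discussion

A prescribed accuracy and bounded output weights can turn a trivial loading problem into an undecidable one. This happens with two hidden nodes, a fixed input dimension, and an activation that shares the symmetry, analyticity, and bell-shaped derivative of sgd. The NP-hardness result of [5] is stable under small uniform changes of the activation. Corollary 8 shows that, for computable $\epsilon/B<1/4$, no decidability result can be stable in this sense. By Proposition 2 the range cannot be enlarged within our class of sigmoids.

The effect depends on the exact value of the accuracy. The proof of Proposition 3 shows that the best attainable accuracy can always be approximated for a computable sigmoid. What cannot be decided is whether it exceeds a given critical value.

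Theorem 5 does not apply to sgd itself, whose tail has no ripple, nor to the particular functions of [10]. The input dimension is large, since it comes from a universal Diophantine equation and grows with the constants of the reduction. We do not know the least dimension in which undecidability occurs for $\sigma_\delta$, or whether it occurs for binary patterns.
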